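# A Maximal Sequential Bound for the Learning Curve of the Separable Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's sequential approximation bound shows that the expected errors of the separable support vector machine, summed over all sample sizes, are at most $K$, the squared ratio of radius to margin. We ask what this sum becomes when each error is replaced by the largest error still to come. The worst-case value is $(\frac12+o(1))K\ln K$. If the maximum covers only a window of relative length $\eta\le1$, the value is of order $K(1+\eta\ln K)$. Our analysis also shows that every learning curve is dominated, up to a constant factor, by that of a problem with $O(K\ln K)$ orthonormal inputs, and that this number is optimal.

## 1 Introduction

A generalization bound usually concerns one sample size, and the distribution that makes it tight changes with that size. A learner who keeps collecting data faces a single distribution. We would therefore like to know how the errors at different sample sizes constrain one another.

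Let $Q(w_n)$ be the classification error of the separable support vector machine (SVM) trained on $n$ examples, and let $K$ bound the squared ratio of radius to margin. Vapnik's leave-one-out analysis [7] gives $E\,Q(w_n)\le K/(n+1)$. Hanneke and Kontorovich [4] recently proved the optimal high probability version, $Q(w_n)=O((K+\ln(1/\delta))/n)$ with probability $1-\delta$. Zhang [9] obtained a bound on the whole curve, closely related to a mistake bound in [5]:

$$\sum_{n\ge0}E\,Q(w_n)\le K. \tag{1}$$

Exponential convergence for a fixed distribution, at a rate that depends on the distribution, is studied in [8].

To draw conclusions about an individual $w_n$ from (1), the discussion in [9] assumes that more data give better estimates. Such monotonicity fails for many algorithms [6], although it can be enforced by changing the algorithm [2]. We ask how much the assumption is worth for the SVM itself. Does the curve always lie below a non-increasing sequence whose sum is bounded in terms of $K$, and how large must that sum be? The two bounds on expected error do not decide this. A sequence that equals $K/(n+1)$ when $n+1=2K,4K,8K,\ldots$ and vanishes elsewhere satisfies both, but has no summable non-increasing majorant.

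We prove that, in the worst case over distributions,

$$E\sum_{n\ge0}\ \sup_{\sigma\ge n}Q(w_\sigma)=\Big(\frac12+o(1)\Big)K\ln K .$$

The same value results if the supremum is taken after the expectation. Thus the assumption is wrong by a logarithmic factor and no more. We also show that (1) survives, up to an absolute constant, when each term is replaced by the maximum over $n\le\sigma\le(1+1/\ln K)n$. No window of larger order has this property.

The upper bounds build on the entropy induction and the ghost sample identity of [4]. The main new step, Lemma 2, charges the error of the SVM to the growth of its norm over a short period *after* the error occurs. The lower bound uses a coupon collector effect. Such effects give lower bounds for general large margin separators [3]. Here we make the SVM itself choose the bad separator, at many sample sizes of one problem.

Section 2 contains two deterministic entropy bounds. Section 3 converts them into bounds on the error in terms of the growth of $\|w_n\|^2$. Section 4 constructs a learning curve with many peaks. Section 5 proves the main results, and Section 6 summarizes them.

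## 2 Generic bounds for minimum norm solutions

### 2.1 The formulation

Let $H$ be an infinite dimensional separable real Hilbert space with inner product $w^Tz$. We represent an example $(x,y)$, $y=\pm1$, by $z=yx$. For an integer $K\ge3$, let $\mathcal D_K$ be the set of distributions that are concentrated on

$$\mathcal Z=\{z:\|z\|\le1,\ w_*^Tz\ge1\}$$

for some $w_*$ with $\|w_*\|^2\le K$. By rescaling, this covers all problems with $\|z\|\le M$ and $M^2\|w_*\|^2\le K$. The error of $w$ under $D\in\mathcal D_K$ is $Q(w)=D\{z:w^Tz\le0\}$.

A vector $v$ is *feasible* for a finite list $S$ of points of $\mathcal Z$ if $v^Tz\ge1$ for all $z\in S$. The SVM solution $w(S)$ is the feasible vector of least norm. We use two standard facts. The first is the projection inequality on which [9] rests: if $v$ is feasible for $S$, then

$$\|v-w(S)\|^2\le\|v\|^2-\|w(S)\|^2. \tag{2}$$

The second is the KKT representation $w(S)=\sum_{z\in S}\alpha_zz$, where $\alpha_z\ge0$ and $\sum_z\alpha_z=\|w(S)\|^2\le K$. It gives, for every $v\in H$,

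$$\|v-w(S)\|^2=\|v\|^2-\|w(S)\|^2+2\sum_{z\in S}\alpha_z(1-v^Tz). \tag{3}$$

The letters $C,c$ denote positive absolute constants, and $C_\delta$ depends only on $\delta$. Their values may change between formulas.

### 2.2 Deletion families

Fix points $z_i\in\mathcal Z$, indexed by a finite set $I$, and a nested sequence $(T_\sigma)$ of further finite lists in $\mathcal Z$. A *deletion family* is a collection $\mathcal B$ of $q$-element subsets of $I$, each with an index $\sigma(B)$, such that the vectors

$$u_B=w\big(\{z_i:i\in I\setminus B\}\cup T_{\sigma(B)}\big)$$

have two properties:

- $u_B^Tz_i\le0$ for all $i\in B$;
- all the numbers $\|u_B\|^2$ lie in one interval of length $1/4$.

An index in the symmetric difference shows that $\|u_B-u_{B'}\|\ge1$ whenever $B\ne B'$. Let $\alpha_i(B)$ be the KKT coefficient of $z_i$ in $u_B$, with $\alpha_i(B)=0$ for $i\in B$.

In this section, expectations refer to a random $B\in\mathcal B$ with an arbitrary law $\nu$. We write $\mathrm{Ent}$ for its Shannon entropy, and set

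$$V=E\|u_B-Eu_B\|^2,\qquad \pi_i=P(i\in B),\qquad \bar\alpha_i=E\alpha_i(B),\qquad \bar q=\sum_{i:\pi_i<1}\pi_i\le q.$$

Note that $\sum_i\bar\alpha_i\le K$, and that $\bar\alpha_i>0$ implies $\pi_i<1$. Fix parameters

$$0<\epsilon\le\beta\le\tfrac14,\qquad \lambda=\ln(15/\epsilon),\qquad \kappa=\beta\ln(15/\beta).$$

If $0<\pi=\pi_i<1$, we can *split* $\nu$ into its conditional laws $\nu_1$ given $i\in B$ and $\nu_0$ given $i\notin B$. Their expectations are denoted by $E_1$ and $E_0$. For a functional $G$ of the law, put

$$\partial G=G(\nu)-\pi G(\nu_1)-(1-\pi)G(\nu_0).$$

Then $\partial\bar q\ge\pi$, and $\partial\,\mathrm{Ent}$ is the binary entropy $h(\pi)$. Suppose we wish to prove $\mathrm{Ent}\le G+\kappa\bar q$ for all laws. By induction on the size of the support, it suffices for each law either to verify the inequality directly or to find a split with

$$h(\pi)\le\partial G+\kappa\pi. \tag{4}$$

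Applying $\ln(1/x)\le(1-x)(1+\ln(1/x))$ at $x=\pi$ and $x=1-\pi$, and using $2e^2<15$, we get

$$h(\pi)\le\pi(1-\pi)\ln\frac{15}{\min(\pi,1-\pi)}. \tag{5}$$

In particular,

$$h(\pi)\le\kappa\pi\ \text{ if }\pi\ge1-\beta,\qquad h(\pi)\le\lambda\pi(1-\pi)\ \text{ if }\epsilon\le\pi\le1-\beta. \tag{6}$$

The first lemma adapts the entropy bound of [4] and follows its proof. We need a sharp coefficient of $V$, and we need to let $\sigma(B)$ vary.

**Lemma 1.** *Every law on a deletion family satisfies $\mathrm{Ent}\le\lambda V+4\epsilon K+\kappa\bar q$.*

*Proof.* The function $\Psi(V)=\int_0^V\max(\lambda,\ln(60K/x))\,dx$ is increasing and concave, and

$$\Psi(V)\le\lambda V+60Ke^{-\lambda}=\lambda V+4\epsilon K.$$

We use $G=\Psi(V)$. A point mass has entropy zero, so assume that $\nu$ is not a point mass. Then $V>0$.

Let $f_i(B)=(1-u_B^Tz_i)_+$. Suppose that $B\ne B'$ and $\sigma(B)\le\sigma(B')$. Then $u_{B'}$ is feasible for $T_{\sigma(B)}$, and $\|u_{B'}\|^2-\|u_B\|^2\le\frac12\|u_B-u_{B'}\|^2$. Hence (3) gives

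$$\|u_B-u_{B'}\|^2\le4\sum_{i\in I}\alpha_i(B)f_i(B').$$

Adding to the right side the same expression with $B$ and $B'$ exchanged makes this valid for all pairs. Averaging over independent $B,B'$ gives $V\le4\sum_i\bar\alpha_iEf_i$. Thus some $i$ has $\bar\alpha_i>0$ and $Ef_i\ge V/(4K)$. It satisfies $0<\pi_i<1$, and we split there.

Put $g=Ef_i/\pi=E_1f_i\ge1$. Since $(E_0u_B-E_1u_B)^Tz_i\ge g$, we have $\partial V\ge\pi(1-\pi)g^2$. By concavity,

$$\partial G\ge\Psi(V)-\Psi(V-\partial V)\ge\pi(1-\pi)g^2\Psi'(V).$$

If $\pi>1/2$, then (4) follows from (6) and $\Psi'\ge\lambda$. If $\pi\le1/2$, it follows from (5), because $\Psi'\ge1$ and

$$\ln(15/\pi)\le\ln(60K/V)+\ln g\le g^2\Psi'(V).\qquad\square$$

The next lemma replaces the variance by the cost of approximately repairing the errors of $u_B$. If the repairs were exact, (2) would bound $V$ by this cost. An approximate repair does not allow that argument, since in (3) its small violations are multiplied by coefficients of total size up to $K$. We therefore use a different potential.

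**Lemma 2.** *Suppose that each $B$ in a deletion family has a vector $v_B$ that is feasible for $\{z_i:i\in I\setminus B\}$ and for every $T_\sigma$, and that satisfies $v_B^Tz_i\ge1-\beta^2$ for $i\in B$. Then every law satisfies*

$$\mathrm{Ent}\le\frac{\lambda}{(1-\beta)^2}\,E\big(\|v_B\|^2-\|u_B\|^2\big)+(4+\lambda)\epsilon K+\kappa\bar q .$$

*Proof.* Let

$$c_B=v_B-u_B,\qquad W=E\big(\|v_B\|^2-\|u_B\|^2\big)-\|Ec_B\|^2,\qquad \mu_i=E(1-v_B^Tz_i).$$

By (2), $W\ge0$. We prove the stronger inequality $\mathrm{Ent}\le G+\kappa\bar q$, where $G=\lambda(1-\beta)^{-2}W+(4+\lambda)\epsilon K$.

For independent $B,B'$ we have $E\|u_B-v_{B'}\|^2\ge V+\|Ec_B\|^2$. Apply (3) to $u_B$ and $v_{B'}$. The points of $T_{\sigma(B)}$ contribute non-positive terms, so

$$V\le W+2\sum_{i\in I}\bar\alpha_i\mu_i .$$

If $\mu_i\le\epsilon\beta^2$ whenever $\bar\alpha_i>0$, then $V\le W+\epsilon K$, and Lemma 1 gives the inequality directly.

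Otherwise choose $i$ with $\bar\alpha_i>0$ and $\mu_i>\epsilon\beta^2$. Then $\pi=\pi_i<1$, and

$$\epsilon\beta^2<\mu_i\le\pi\beta^2-(1-\pi)E_0(v_B^Tz_i-1).$$

The last expectation is non-negative. Hence $\pi>\epsilon$, and

$$E_0c_B^Tz_i\le E_0(v_B^Tz_i-1)\le\frac{\pi\beta^2}{1-\pi},\qquad E_1c_B^Tz_i\ge1-\beta^2 .$$

Split at $i$. We have $\partial W=\pi(1-\pi)\|E_1c_B-E_0c_B\|^2\ge0$. If $\pi\ge1-\beta$, then (6) gives (4). If $\pi<1-\beta$, then

$$\|E_1c_B-E_0c_B\|\ge1-\frac{\beta^2}{1-\pi}\ge1-\beta .$$

So $\partial G\ge\lambda\pi(1-\pi)$, and (6) again gives (4). $\square$

## 3 Local sequential bounds

Let $z_1,z_2,\ldots$ be independent with law $D\in\mathcal D_K$. Write $w_n=w(z_1,\ldots,z_n)$ and $F_n=\|w_n\|^2$, so that $0=F_0\le F_1\le\cdots\le K$. Let $L(w)=E_z(1-w^Tz)_+^2$. Since $(1-w_n^Tz_{n+1})_+\le\|w_{n+1}-w_n\|$, inequality (2) gives

$$E\,Q(w_n)\le E\,L(w_n)\le E(F_{n+1}-F_n). \tag{7}$$

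Summing over $n$ recovers (1).

### 3.1 Critical sample sizes

For $j=1,\ldots,4K$, let $\tau_j=\inf\{n:F_n\ge j/4\}$. Let $t_j\ge1$ be the least integer $t$ with $P(\tau_j>t)\le1/2$, or $\infty$ if there is none. Define

$$p_j=\frac1{4t_j},\qquad r_n=\sum_{j=1}^{4K}p_j(1-p_j)^n .$$

The sequence $r_n$ is non-increasing. Summing geometric series, and using $1-p_j\ge e^{-1/(3t_j)}\ge2^{-1/(2t_j)}$, we obtain

$$\sum_{n\ge0}r_n\le4K,\qquad \sum_j\frac n{t_j}\,2^{-n/(2t_j)}\le4nr_n. \tag{8}$$

The following is the usual threshold argument for monotone properties [1].

**Proposition 1.** *For all $n\ge0$, we have $P(\tau_j\le n)\le2n/t_j$ and $P(\tau_j>n)\le2\cdot2^{-n/t_j}$.*

*Proof.* The property $\|w(S)\|^2<j/4$ passes to sublists, so $P(\tau_j>kn)\le P(\tau_j>n)^k$. If $t_j=\infty$, this forces $P(\tau_j\le n)=0$. Otherwise, $P(\tau_j>n)\le2^{-\lfloor n/t_j\rfloor}$, which gives the second claim. The first is trivial unless $1\le n<t_j$. In that case $k=\lfloor(t_j-1)/n\rfloor\ge t_j/(2n)$, and the claim follows from $1/2<P(\tau_j>kn)\le e^{-kP(\tau_j\le n)}$. $\square$

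### 3.2 Backward and forward bounds

For $s>0$, put $[x]_s=\max(x,s)$ if $x\ge1/4$, and $[x]_s=0$ if $0\le x<1/4$. Note that $[x]_{1/4}\le x$.

**Theorem 1.** *For each $\delta\in(0,1]$ there is a constant $C_\delta$ with the following property. Let $D\in\mathcal D_K$, $0<s\le K$ and $\Lambda=(1+\delta)\ln(K/s)+C_\delta$.*

*(a) For $0\le m<n$ there is a random variable $\xi\ge0$ with $E\xi\le C_\delta nr_n$ such that, almost surely,*

$$(n-m)\,Q(w_\sigma)\le\Lambda\,[F_\sigma-F_m]_s+\xi\qquad\text{for all }n\le\sigma\le2n .$$

*(b) For $1\le\ell\le n$ there is a random variable $\xi\ge0$ with $E\xi\le C_\delta\big(nr_n+\frac n\ell E(F_{n+2\ell}-F_n)\big)$ such that, almost surely,*

$$n\,Q(w_\sigma)\le\Lambda\,[F_{n+2\ell}-F_\sigma]_s+\xi\qquad\text{for all }n\le\sigma\le n+\ell .$$

*Proof.* Choose $\beta=\beta(\delta)\le1/4$ so small that $e^{2\kappa}((1-\beta)^{-2}+\beta)\le1+\delta$. Set

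$$\epsilon=\beta s/K,\qquad \Lambda_0=\lambda(1-\beta)^{-2}+(4+\lambda)\beta.$$

Then $e^{2\kappa}\Lambda_0\le\Lambda$ for a suitable $C_\delta$, and

$$\Lambda_0[x]_s\ge\lambda(1-\beta)^{-2}x+(4+\lambda)\epsilon K\qquad(x\ge1/4). \tag{9}$$

We prove the two parts together, using regions $A_\sigma$ and penalties $\phi_\sigma$ defined for $n\le\sigma\le n+\ell$. In (a), put $\ell=n$ and

$$A_\sigma=\{z:w_\sigma^Tz\le0\},\qquad\phi_\sigma=\Lambda_0[F_\sigma-F_m]_s .$$

In (b), put $m=0$, $v=\frac1\ell\sum_{i=n+\ell}^{n+2\ell-1}w_i$, and

$$A_\sigma=\{z:w_\sigma^Tz\le0,\ v^Tz\ge1-\beta^2\},\qquad\phi_\sigma=\Lambda_0[F_{n+2\ell}-F_\sigma]_s .$$

By convexity, $v$ is feasible for $z_1,\ldots,z_{n+\ell}$, and $\|v\|^2\le F_{n+2\ell}$. In both cases let $N=n-m$, and call $z_{m+1},\ldots,z_n$ the *block*.

Fix $j$. Among the $\sigma\in[n,n+\ell]$ with $(j-1)/4\le F_\sigma<j/4$, select the least one that maximizes $e^{-2\kappa}N\,D(A_\sigma)-\phi_\sigma$. Write $A$ and $\phi$ for its region and penalty. If there is no such $\sigma$, put $A=\emptyset$ and $\phi=0$. Define

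$$X=e^{-2\kappa}N\,D(A),\qquad Y_j=(X-\phi)_+.$$

All these objects are invariant under permutations of the block. Also, $Y_j=0$ unless $\tau_j>n$.

Pool the block with $q\ge1$ new independent points. For a $q$-element subset $B$ of the $N+q$ positions, use the complement of $B$ as the block and leave all other observations in place. This defines $A_B$ and $\phi_B$, the selected index $\sigma(B)$ when there is one, and in (b) also $v_B$. Let $\mathcal B$ consist of those $B$ whose points all lie in $A_B$. Exchangeability gives a weighted form of the identity in [4]:

$$\binom{N+q}{q}E\big[D(A)^qe^{-\phi}\big]=E\sum_{B\in\mathcal B}e^{-\phi_B}. \tag{10}$$

For every outcome, $\mathcal B$ is a deletion family with $T_\sigma=\{z_i:i\le m\text{ or }n<i\le\sigma\}$. We claim that

$$\sum_{B\in\mathcal B}e^{-\phi_B}\le2e^{\kappa q}. \tag{11}$$

On any non-empty subfamily, the law proportional to $e^{-\phi_B}$ satisfies $\ln\sum_Be^{-\phi_B}=\mathrm{Ent}-E_\nu\phi_B$. We bound this difference in each case.

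- In (a), $w_m$ does not depend on $B$. If $\|u_B\|^2-F_m<1/4$, then $\|u_B-w_m\|<1/2$ by (2). At most one $B$ has this property, and it contributes at most $1$ to (11). On the remaining subfamily, $V\le E_\nu\|u_B-w_m\|^2\le E_\nu(\|u_B\|^2-F_m)$. Lemma 1 and (9) give $\mathrm{Ent}\le E_\nu\phi_B+\kappa q$.
- In (b), each $B$ is non-empty, so $\|v_B\|^2-\|u_B\|^2\ge(1-\beta^2)^2\ge1/4$ by (2). Lemma 2 and (9) give $\mathrm{Ent}\le E_\nu\phi_B+\kappa q$.

This proves (11).

If $\mathcal B$ is non-empty, then by (2) the SVM trained on $z_1,\ldots,z_{n+\ell}$ and the $q$ new points has squared norm at least $(j-1)/4+1\ge j/4$. By Proposition 1, this has probability at most $2(2n+q)/t_j$. Since $\binom{N+q}{q}\ge N^q/q!$, we obtain from (10) and (11)

$$E\Big[\frac{X^q}{q!}e^{-\phi}\Big]\le4e^{-\kappa q}\,\frac{2n+q}{t_j}.$$

Summing over $q\ge1$ gives $E[(e^X-1)e^{-\phi}]\le C_\delta n/t_j$. Because $X,\phi\ge0$,

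$$(e^X-1)e^{-\phi}\ge e^{Y_j}-1\ge\max(Y_j,Y_j^2).$$

If $n\le t_j$, we use the resulting bound on $EY_j$. If $n>t_j$, we use $EY_j\le(EY_j^2\cdot P(\tau_j>n))^{1/2}$ and Proposition 1. In both cases,

$$EY_j\le C_\delta\frac n{t_j}\,2^{-n/(2t_j)} .$$

Let $\xi_0=e^{2\kappa}\sum_jY_j$. By (8), $E\xi_0\le C_\delta nr_n$. By construction,

$$N\,D(A_\sigma)\le e^{2\kappa}\phi_\sigma+\xi_0$$

whenever $F_\sigma<K$. If $F_\sigma=K$, then $w_\sigma=w_*$ by (2), and the left side is zero. This proves (a).

For (b), Markov's inequality gives $Q(w_\sigma)\le D(A_\sigma)+\beta^{-4}L(v)$. By convexity and (7), $E\,L(v)\le\ell^{-1}E(F_{n+2\ell}-F_n)$. So we can take $\xi=\xi_0+n\beta^{-4}L(v)$. $\square$

Apart from the remainders, the theorem says that an error of size $h/n$ is paid for twice. The squared norm must grow by about $h/\ln K$ before it, and by the same amount just after it. The next section shows that this price is sufficient.

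## 4 A learning curve with many peaks

**Proposition 2.** *Let $64\le k<d$ and $J\ge1$ be integers with*

$$\Big(1+\frac1{2d}\Big)\Big(3d+J\Big(2k+\frac{k^2}d\Big)\Big)\le K. \tag{12}$$

*For every sufficiently large integer $T$, there is a finitely supported $D\in\mathcal D_K$ with the following property. At each sample size $n_j=T^{2j}$, $j=1,\ldots,J$, with probability at least $1-2k^{-1/3}$,*

$$n_j\,Q(w_{n_j})\ge(1-2k^{-1/3})\,k\ln(d/k).$$

*Proof.* Take orthonormal vectors $a$, $b$ and $e_{j,i}$, where $1\le j\le J$ and $1\le i\le d$. Put $\gamma=(2d)^{-1/2}$, $R_0=\sqrt d$ and $R_j=R_{j-1}+k/R_{j-1}$. The support consists of the points

$$x_0=\gamma a,\qquad x_{j,i}=\gamma a-e_{j,i},\qquad x_j=\frac{R_{j-1}b+\sum_ie_{j,i}}{R_{j-1}R_j}.$$

All have squared norm at most $1+1/(2d)$. The vector $a/\gamma+R_Jb$ is feasible for all of them, and its squared norm is at most $3d+J(2k+k^2/d)$. By (12), a rescaling that does not affect the errors places the problem in $\mathcal D_K$.

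Let $k'=k-k^{2/3}$. Give mass $T^{1-2j}$ to $x_j$, mass $\ln(d/k')/n_j$ to each $x_{j,i}$, and the remaining mass to $x_0$.

Consider a sample of size $n_j$ as $T\to\infty$. With probability tending to one, it contains $x_0$ and $x_j$, and no $x_l$ with $l>j$. Let $U$ be the set of $i$ for which $x_{j,i}$ is missing. The law of $|U|$ tends to the binomial law with parameters $d$ and $k'/d$. By Chebyshev's inequality, for large $T$ the preceding event and the inequalities

$$k-2k^{2/3}\le|U|\le k$$

hold together with probability at least $1-2k^{-1/3}$.

Assume that they hold. Put $R=R_{j-1}$ and $\alpha=(R^2+k)/(R^2+|U|)\in[1,2]$. We claim that the SVM solution is

$$w=a/\gamma+\alpha\Big(Rb+\sum_{i\in U}e_{j,i}\Big).$$

Its score is $1$ on $x_0$, on $x_j$, and on every observed $x_{l,i}$. For $1\le l<j$, its score on $x_l$ is $\alpha R/R_l\ge1$. So $w$ is feasible. Moreover,

$$w=\alpha(R^2+k)\,x_j+\alpha\sum_{i\notin U}x_{j,i}+\big(2d-\alpha(d-|U|)\big)x_0$$

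is a non-negative combination of observed points with score $1$. The KKT conditions prove the claim.

For $i\in U$ we have $w^Tx_{j,i}=1-\alpha\le0$. Hence $n_jQ(w)\ge|U|\ln(d/k')$, which gives the result. $\square$

The direction $a$ supplies the KKT weight needed to hold about $d$ coordinates at zero. This weight is released when the next point $x_{j+1}$ arrives, so one supply serves all $J$ peaks. Each peak then adds only about $2k$ to the squared norm.

## 5 Classification

### 5.1 Maximal sequential bounds

**Theorem 2.** *As $K\to\infty$, both*

$$\sup_{D\in\mathcal D_K}\ \sum_{n\ge0}\ \sup_{\sigma\ge n}E\,Q(w_\sigma)\qquad\text{and}\qquad\sup_{D\in\mathcal D_K}\ E\sum_{n\ge0}\ \sup_{\sigma\ge n}Q(w_\sigma)$$

*are equal to $(\frac12+o(1))K\ln K$.*

*Proof.* The first quantity is at most the second. To bound it from below, apply Proposition 2 with $k=\lceil\ln K\rceil$, $d=\lfloor K/\ln K\rfloor$, $T\ge K$, and the largest $J$ allowed by (12). Then $J=(1-o(1))K/(2k)$, so

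$$\sum_{j=1}^Jn_j\,E\,Q(w_{n_j})\ge\big(\tfrac12-o(1)\big)K\ln K. \tag{13}$$

For each $j$, there are $(1-T^{-2})n_j$ integers $n\in(n_j/T^2,n_j]$, and each contributes at least $E\,Q(w_{n_j})$. This proves the lower bound.

For the upper bound, fix $\eta\in(0,1/4]$ and use Theorem 1 with $\delta=\eta$ and $s=1/4$. Define a grid by $g_0=\lceil1/\eta\rceil$ and $g_{k+1}=g_k+\ell_k$, where $\ell_k=\lceil\eta g_k\rceil$. Then

$$(1+\eta)g_k\le g_{k+1}\le(1+2\eta)g_k,\qquad g_k+2\ell_k\le g_{k+2}\le(1+5\eta)g_k .$$

Choose an integer $b=b(\eta)$ with $(1+\eta)^{-b}\le\eta$. Let $\Xi_k$ be the sum of the following remainders: the one from part (b) with $(n,\ell)=(g_k,\ell_k)$, and those from part (a) with $(m,n)=(g_i,g_k)$ for $\max(0,k-b)\le i<k$. Then

$$\sum_kE\,\Xi_k\le C_\eta\sum_k\big(g_kr_{g_k}+E(F_{g_{k+2}}-F_{g_k})\big)\le C_\eta K. \tag{14}$$

The last step uses (8), the monotonicity of $r_n$, and $g_k\le(2/\eta)(g_k-g_{k-1})$, where $g_{-1}=0$.

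Let $i\le k$ and $g_k\le\sigma<g_{k+1}$. Put $m=g_{\max(i,k-b)}$. Then $0\le m-g_i\le\eta g_k$, and so

$$g_{k+2}-g_i\le(g_k-m)+6\eta g_k\le\big(\tfrac12+6\eta\big)\big((g_k-m)+g_k\big).$$

We add the inequalities in (a) and (b), the first being trivial if $m=g_k$. The terms $F_\sigma$ cancel, and we obtain

$$(g_{k+2}-g_i)\,Q(w_\sigma)\le\big(\tfrac12+6\eta\big)\big(\Lambda(F_{g_{k+2}}-F_{g_i})+\Xi_k\big). \tag{15}$$

Almost surely this holds for all such $i,k,\sigma$ simultaneously.

By (1), $Q(w_\sigma)\to0$ almost surely, so all tail suprema are attained. Start with $i=0$. Choose $\sigma\ge g_i$ to maximize $Q(w_\sigma)$, and let $k$ satisfy $g_k\le\sigma<g_{k+1}$. The left side of (15) bounds the total contribution of all $n\in[g_i,g_{k+2})$. Repeat with $i=k+2$.

The resulting intervals partition $[g_0,\infty)$, the increments of $F$ telescope, and no $\Xi_k$ is used twice. By (14),

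$$E\sum_{n\ge0}\sup_{\sigma\ge n}Q(w_\sigma)\le\big(\tfrac12+6\eta\big)(1+\eta)K\ln K+C_\eta K .$$

Let $K\to\infty$ and then $\eta\to0$. $\square$

The theorem can also be read as a sample complexity result. Let $N(\varepsilon)$ be the first sample size from which the error stays at most $\varepsilon$ forever. The second sum in Theorem 2 equals $\int_0^1N(\varepsilon)\,d\varepsilon$. Thus $E\,N(\varepsilon)$ has integral at most $(\frac12+o(1))K\ln K$, although the worst-case rate $K/\varepsilon$ is not integrable.

We next determine how long a window can be before the logarithm appears.

**Theorem 3.** *For all $K\ge3$ and $0<\eta\le1$,*

$$cK(1+\eta\ln K)\le\sup_{D\in\mathcal D_K}\ E\sum_{n\ge0}\ \max_{n\le\sigma\le(1+\eta)n}Q(w_\sigma)\le CK(1+\eta\ln K).$$

*Proof.* For $n<1/\eta$ the window contains only $n$, so these terms contribute at most $K$ by (1). For $n\ge1/\eta$, apply Theorem 1(b) with $\delta=1$, $s=1/4$ and $\ell=\lceil\eta n\rceil\le2\eta n$. The expectation of the $n$th term is at most

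$$C\,\frac{1+\eta\ln K}{\eta n}\,E(F_{n+2\ell}-F_n)+Cr_n .$$

An increment $F_{i+1}-F_i$ occurs here only if $n\le i<(1+4\eta)n$. If $n'\ge1/\eta$ is the least such $n$, there are at most $5\eta n'$ of them. Their weights $1/(\eta n)$ therefore sum to at most $5$. The upper bound follows from (8).

For the lower bound, a distribution on $K$ orthonormal vectors gives equality in (1); see (16) below. For large $K$, consider also the distribution in (13). The ranges $[n_j/(1+\eta),n_j]$ are disjoint. The $j$th contains at least $\eta n_j/2$ integers, and the window of each of them includes $n_j$. This gives the term $c\eta K\ln K$. $\square$

### 5.2 Comparison with orthonormal problems

Suppose that $z$ takes $N$ orthonormal values, with positive probabilities $\rho_1,\ldots,\rho_N$. The SVM errs exactly on the values it has not seen, so its expected error is

$$M_n=\sum_{i=1}^N\rho_i(1-\rho_i)^n,\qquad\text{with}\qquad\sum_{n\ge0}M_n=N. \tag{16}$$

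Orthonormal inputs are the standard example of tightness, and [9] uses them for this purpose in regression. They turn out to account for the shape of every SVM learning curve, at a logarithmic cost in their number.

**Corollary 1.** *For every $D\in\mathcal D_K$ and $n\ge1$,*

$$E\,Q(w_n)\le C\,r_n\ln K. \tag{17}$$

*Moreover, there is an orthonormal problem with $N\le CK\ln K$ such that $E\,Q(w_n)\le CM_n$ for all $n\ge0$. The order $K\ln K$ cannot be reduced.*

*Proof.* Apply Theorem 1(a) with $\delta=1$, $s=1/4$, $\sigma=n$ and $m=\lfloor n/2\rfloor$. Since $\lfloor4x\rfloor\ge2x$ for $x\ge1/4$,

$$[F_n-F_m]_{1/4}\le\tfrac12\,\#\{j:m<\tau_j\le n\}.$$

Proposition 1 gives

$$P(m<\tau_j\le n)\le\min\big(2n/t_j,\ 2\cdot2^{-m/t_j}\big)\le3(n/t_j)2^{-n/(2t_j)}.$$

Now (17) follows from (8).

Let $b=\lceil\ln K\rceil$ and $n_*=8Kb$. For each $j$ with $p_j>0$, take $b$ atoms of mass $\min(p_j,1/n_*)$. Their total mass is at most $1/2$. For $n\ge n_*$, the function $p(1-p)^n$ decreases on $[1/n_*,1]$, so these atoms ensure $M_n\ge br_n$.

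Next, for each $2\le i\le\lceil\log_2(8b)\rceil$, take $K$ atoms of mass $2^{-i}/K$. Their total mass is below $1/2$. For $n<n_*$, the least $i\ge2$ with $n\le2^iK$ gives

$$M_n\ge\tfrac14\,2^{-i}\ge\tfrac1{16}\min\big(1,K/(n+1)\big)\ge\tfrac1{16}E\,Q(w_n),$$

by Vapnik's bound. Put the remaining mass on one more atom. The number of atoms is $O(K\ln K)$.

Finally, $M_n$ is non-increasing. Hence $E\,Q(w_n)\le CM_n$ for all $n$ implies $\sum_n\sup_{\sigma\ge n}E\,Q(w_\sigma)\le CN$. Theorem 2 gives the last claim. $\square$

### 5.3 Comparison with bounds for one sample size

The rate $K/n$ in [4, 7] is optimal when the distribution may depend on $n$. We can now say how often a single distribution comes close to it. For $A\ge1$, let $Z_A$ be the number of ranges $2^i\le\sigma<2^{i+1}$, $i\ge0$, that contain a $\sigma$ with $Q(w_\sigma)\ge K/(A\sigma)$.

**Corollary 2.** *For every $D\in\mathcal D_K$, we have $E\,Z_A\le CA\ln(eA)$. There is an absolute constant $A_0$ such that, whenever $A_0\le A\le K/\ln K$, some $D\in\mathcal D_K$ has $E\,Z_A\ge cA\ln A$.*

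*Proof.* Apply Theorem 1(a) with $\delta=1$, $n=2^i$, $m=\lfloor n/2\rfloor$ and $s=c_0K/(A\ln(eA))$, and call the remainder $\xi_i$. We have $\Lambda\le(C+2\ln(1/c_0))\ln(eA)$. Thus a small absolute $c_0$ ensures $\Lambda s\le K/(8A)$. Since $\sigma\le4(n-m)$, every counted range satisfies

$$\frac K{8A}\le\Lambda(F_{2n}-F_m)+\xi_i .$$

Summed over $i$, the increments of $F$ total at most $2K$. Also $\sum_iE\xi_i\le C\sum_i2^ir_{2^i}\le CK$. This proves the upper bound.

For the lower bound, take

$$d=\lfloor K/8\rfloor,\qquad k=\lceil64K/(A\ln A)\rceil,\qquad J=\lfloor K/(8k)\rfloor.$$

Since $A\ln A\le K$, we have $64\le k\le65K/(A\ln A)$. For large $A_0$, it follows that $d/k\ge\sqrt A$, that $J\ge cA\ln A$, and that (12) holds. By Proposition 2, each $n_j$ satisfies $n_jQ(w_{n_j})\ge K/A$ with probability at least $1/2$. These sample sizes lie in distinct ranges. $\square$

In particular, the error comes within a fixed factor of $K/n$ on a bounded expected number of scales, however large $K$ is.

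## 6 Summary

We have determined the cost of dropping the assumption that the separable SVM improves with more data. The sum $K$ in the sequential bound becomes $(\frac12+o(1))K\ln K$, and it keeps the order $K$ for windows of relative length up to $1/\ln K$. The logarithm arises because a peak of size $h/n$ can be produced by a growth of only about $h/\ln K$ in the squared norm. The factor $\frac12$ arises because this growth is needed on both sides of the peak.

The proofs use the fact that the KKT coefficients of the SVM sum to its squared norm. This identity does not hold for the regression and soft-margin formulations in [9], and our results do not cover them.
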